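# Optimal Pure Exploration with Infinitely Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-confidence pure exploration in structured bandits. With finitely many arms, Frank-Wolfe-based Sampling and several other algorithms use $(1+o(1))T^\star\log(1/\delta)$ samples, where $T^\star$ is the characteristic time. For general structures, their lower-order terms grow with the number of arms. We let the arms form any compact metric space, and determine when and how fast $T^\star$ is attained. It is attained for every query if the mean functions form a universal Glivenko–Cantelli class. For bounded convex symmetric classes, this condition is also necessary for attainment at every noise level. At finite confidence, $t$ samples suffice on average once $(T^\star)^{-1/2}\ge\sqrt{\log(1/\delta)/t}+\tilde O(\sqrt{D(t)/t})$. Here $D(t)$ is a G-optimal design value of the structure, and $\tilde O$ hides logarithms of $t$ and of a covering number of the arms. Up to these logarithms, the second term is necessary for every convex symmetric structure containing the constant function 1. For Lipschitz bandits on $[0,1]^q$, the optimal excess over $T^\star\log(1/\delta)$ has exponent $(q+1)/(q+2)$ in $\log(1/\delta)$, even at a fixed instance.

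## 1 Introduction

A learner samples arms from a compact metric space $\mathcal A$, possibly finite, in order to answer a query about their means. Rewards come from a one-parameter exponential family. We write $\phi_x$ for the density with mean $x$, which ranges over an open interval $\mathbb M$, and $d(x,y)$ for the KL divergence. The mean function $\mu$ belongs to a known set $\Lambda$ of continuous maps $\mathcal A\to\mathbb M$. The query is a non-constant map $i^\star$ from $\Lambda$ onto a finite set, and $\mathrm{Alt}(\mu)=\{\lambda\in\Lambda:i^\star(\lambda)\ne i^\star(\mu)\}$.

In round $t$ the learner pulls $A_t$ and observes $X_t$. She stops at time $\tau$ and returns $\hat\imath$. Her strategy is $\delta$-PAC if $\mathbb P_\mu[\tau<\infty,\hat\imath\ne i^\star(\mu)]\le\delta$ for all $\mu\in\Lambda$. We write $L=\log(1/\delta)$ throughout. For $\delta<1/2$, the argument of [11] gives $\mathbb E_\mu[\tau]\ge T^\star(\mu)\,\mathrm{kl}(\delta,1-\delta)$ (Appendix A), where

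$$T^\star(\mu)^{-1}=\sup_{\omega\in\Sigma(\mathcal A)}F_\mu(\omega),\qquad F_\mu(\omega)=\inf_{\lambda\in\mathrm{Alt}(\mu)}\int d(\mu(a),\lambda(a))\,\omega(\mathrm da).\tag{1}$$

Here $\Sigma(B)$ is the set of probability measures, or *allocations*, on $B$.

For $K<\infty$ arms, Wang, Tzeng and Proutiere [22, Theorem 1] prove that Frank-Wolfe-based Sampling (`FWS`) matches this bound as $\delta\to0$, almost surely and in expectation. They assume that $\mathrm{Alt}(\mu)$ is a finite union of convex sets, together with gradient and curvature bounds. Their finite-confidence bound [22, Theorem 2] has a remainder exponential in $K$. Yet a structure such as Lipschitz continuity matters most when the arms are too many to be sampled one by one. We ask what becomes of these two theorems in that regime.

**Contributions.** 1) We obtain the sample complexity guarantees of [22, Theorem 1] for every query on a universal Glivenko–Cantelli class, with no convexity or curvature condition. For bounded convex symmetric classes we prove a converse: without this property, every strategy can miss $T^\star$ by an arbitrarily large factor (Theorem 1).

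2) We devise Allocation Elimination Sampling (`AES`) and bound its sample complexity at every confidence level. The leading constant is exactly $T^\star(\mu)$. The remainder depends on a *design dimension* $D(t)$ of the structure, and on the arms only through the logarithm of a covering number (Theorem 2).

3) We show that $D(t)$ is the right quantity for every convex symmetric structure containing the constant 1 (Theorem 3). In Lipschitz bandits, a remainder polynomially larger than $\sqrt L$ is unavoidable even when the instance is held fixed (Theorem 4).

These gains are statistical. Our strategies do not have the low per-round cost of `FWS`, and we make no claim about their running time.

## 2 Related Work

The game (1) goes back to Chernoff [3]. Albert [1] and Kiefer and Sacks [15] extended his asymptotic theory to infinite models under compactness and regularity conditions. In bandits, Track-and-Stop [11] and `FWS` [22] attain (1). Finite-confidence bounds with the exact leading constant are known for general queries [4, 18], with remainders that grow polynomially in $K$. Linear structures are treated in [5, 13]. For kernel bandits, [2, 24] depend only logarithmically on the number of arms, but lose the leading constant.

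Two recent papers are closest to our asymptotic results. Zhao [23] finds the exact asymptotic complexity of certified Lipschitz optimization on a continuum of arms, by tracking an allocation on a grid at a cost $o(L)$. That query has many correct answers and lies outside our setting, whereas we treat arbitrary structures and find the order of the remainder. Degenne and Serré [6] treat finitely many arms with general distributions. They show that the optimal constant can differ from $T^\star$, and attain it by learning among e-variables computed on blocks of samples. Theorem 1(a) adapts this idea to infinite arm sets. The gap in Theorem 1(c) has another origin, since it occurs with Gaussian rewards.

For regret minimization, Wagenmaker and Foster [21] combine an exact leading constant with lower-order terms controlled by a dimension of the class. We know of no earlier pure exploration bound of this kind for general nonparametric structures.

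Several of our tools are borrowed. Eliminating randomized decisions with a minimax design follows [8]. Our linear estimators are those of Donoho [7], made robust under random sampling as in [2]. Likelihood ratios with a predictable numerator go back to [19]. Lemma 1 is an analogue of the comparisons between disagreement coefficients and star numbers in [12, 10]. The lower bounds apply the hidden-bump construction of Kleinberg [17] to the threshold query of [14].

## 3 Preliminaries

### 3.1 Assumptions and properties of the objective function

Write $\|f\|_\omega^2=\int f^2\,\mathrm d\omega$, with inner product $\langle\cdot,\cdot\rangle_\omega$. Neither assumption below involves the query. The first is used for the asymptotic result.

**Assumption 1.** *Either $\mathcal A$ is finite, or the functions in $\Lambda$ take values in a common compact interval $J\subset\mathbb M$ and $\Lambda$ is totally bounded for $\|\cdot\|_\omega$ for every $\omega\in\Sigma(\mathcal A)$.*

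We use the following case of [20, Theorem 1.3]. A uniformly bounded class of continuous functions on $\mathcal A$ is totally bounded in every $L^1(\omega)$, equivalently every $L^2(\omega)$, if and only if it is *universal Glivenko–Cantelli*. This means that for every $\omega$, averages over i.i.d. samples from $\omega$ converge almost surely, uniformly over the class.

The second assumption is used at finite confidence.

**Assumption 2.** *The natural parameter space is $\mathbb R$, as for Gaussian, Bernoulli and Poisson rewards. The functions in $\Lambda$ take values in a compact interval $J\subset\mathbb M$. Moreover $\Lambda\subset\mathcal F$, where $\mathcal F$ is a convex, symmetric, equicontinuous set of functions $\mathcal A\to[-b,b]$ containing the constant $1$.*

The set $\Lambda$ itself need not be convex. Under Assumption 2, $C,C_0,C_1,\dots$ denote constants that depend only on the reward family, $J$ and $b$. The value of $C$ may change from line to line.

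For $t\ge1$, define the *design dimension*

$$D(t)=\sup_{B\subset\mathcal A\text{ finite}}\ \inf_{p\in\Sigma(B)}\ \sup\Big\{t\max_{a\in B}f(a)^2:\ f\in\mathcal F,\ t\|f\|_p^2\le1\Big\}.\tag{2}$$

Thus $\sqrt{D(t)/t}$ is the height of a perturbation that can escape $t$ optimally placed samples. Rescaling $f$ shows that $D$ is nondecreasing, and constant functions give $D\ge1$.

Let $K(t)$ be the least number of sets covering $\mathcal A$ on each of which every $f\in\mathcal F$ oscillates by at most $t^{-1/2}$. It is finite and nondecreasing. Set

$$\varepsilon(t)=\sup_{s\ge t}\sqrt{\frac{D(s)\log^3(2s)\log(2sK(s))}{s}}.\tag{3}$$

None of these quantities increases when arms are removed.

*Example 1. Lipschitz bandits.* Let $\mathcal A\subset[0,1]^q$, and let $\mathcal F$ consist of the functions into $[-1,1]$ that are 1-Lipschitz for the $\ell_\infty$ distance. Cut the cube into $k^q$ equal cells. Given $B$, let $p$ be uniform on one point of $B$ per occupied cell. Then $\max_B|f|\le k^{q/2}\|f\|_p+1/k$. Taking $k=\lceil t^{1/(q+2)}\rceil$ gives $D(t)=O(t^{q/(q+2)})$. Since $K(t)\le\lceil\sqrt t\rceil^q$, we get $\varepsilon(t)=O(t^{-1/(q+2)}\log^2(2t))$, however many arms there are. $\square$

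An estimate of $\mu$ may have the wrong answer, or fall outside $\Lambda$. We therefore extend $\sqrt{F_\mu}$ in a way that does not refer to the answer. For $B$ finite, $x:B\to J$ and $\omega\in\Sigma(B)$, let

$$\Phi_x(\omega)=\inf_{\substack{\lambda,\lambda'\in\Lambda\\ i^\star(\lambda)\ne i^\star(\lambda')}}\Big(\int\big[d(x,\lambda)+d(x,\lambda')\big]\,\mathrm d\omega\Big)^{1/2}.\tag{4}$$

**Proposition 1.** *Under Assumption 2, $\Phi_x^2$ is concave and continuous on $\Sigma(B)$, and $\Phi_\mu^2=F_\mu$ for $\mu\in\Lambda$. Furthermore, $|\Phi_x(\omega)-\Phi_{x'}(\omega)|\le C\|x-x'\|_\omega$.*

The proof is in Appendix C.

### 3.2 Stopping and decision rules

Our strategies maintain the evidence $\ell_t(\lambda)$ against each $\lambda\in\Lambda$. It satisfies $\ell_0=0$, and $e^{\ell_t(\lambda)}$ is a supermartingale under $\mathbb P_\lambda$ along the times at which it is updated. They stop at

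$$\tau=\inf\big\{t:\ i^\star\text{ takes at most one value on }\{\lambda:\ell_t(\lambda)<L\}\big\}\tag{5}$$

and return that value, or any answer if the set is empty. An error under $\mu$ requires $\ell_\tau(\mu)\ge L$. By Ville's inequality, such a strategy is $\delta$-PAC.

## 4 The `AES` Algorithm and the Optimal Sample Complexity

### 4.1 Learning an allocation without visiting every arm

Three devices used for finitely many arms have to be replaced.

**(i) The plug-in objective.** We use $\Phi_x$. By Proposition 1, its near-maximizers form a convex set. Also, to evaluate an allocation $\omega$ it is enough to know $\mu$ in the norm $\|\cdot\|_\omega$.

**(ii) Forced exploration.** We keep a convex set $\Omega$ of allocations that may still be optimal, and sample only from its members. Part (a) below shows that one member is informative about all the others.

**(iii) A threshold that grows with the number of arms.** We test each $\lambda$ through a nearby representative $\bar\lambda$. Part (b) shows that few representatives are needed.

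**Proposition 2.** *Under Assumption 2, let $B$ be finite, let $\Omega\subset\Sigma(B)$ be nonempty, compact and convex, and let $n\ge1$ be an integer. Put $S=4D(n)(1+\log(nb^2))$. There is $p\in\Omega$ with the following properties.*

*(a) For each $u\ge1$ there is an estimator $x:B\to J$, based on $n$ pulls drawn independently from $p$ and taking finitely many values, such that for all $\mu\in\Lambda$,*
$$\mathbb P_\mu\Big[\sup_{\omega\in\Omega}\|x-\mu\|_\omega^2\le CuS/n\Big]\ge1-|B|e^{-u}.$$

*(b) There is a map $\lambda\mapsto\bar\lambda$ from $\Lambda$ to itself, with at most $(1+2b\sqrt n)^{16S}$ values, such that $\|\lambda-\bar\lambda\|_p\le10\sqrt{S/n}$.*

The proof is in Appendix C.

### 4.2 Algorithm

`AES` runs in blocks, each made of phases of doubling length. The set $\Omega$ is reset in every block, while the evidence is kept. Let

$$V(N)=C_0D(N)\log(2N)\log(2NK(N)).$$

In a phase with allocation $p$, current estimate $x$ and radius $r$, the evidence is updated by

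$$\ell_t(\lambda)=\ell_{t-1}(\lambda)+\log\frac{\phi_{x(A_t)}(X_t)}{\phi_{\bar\lambda(A_t)}(X_t)}-C_1\min\{r,2b\}\,\|x-\bar\lambda\|_p.\tag{6}$$

The constants $C_1$ and $C_0$ are fixed in Appendices C and D.

---

**Algorithm 1:** `AES`

**Input:** confidence level $\delta$. Set $\ell_0\equiv0$.

**For** $N=1,2,4,\dots$ *(blocks)*

- Let $B$ contain one arm from each set of a cover achieving $K(N)$.
- Set $\Omega\leftarrow\Sigma(B)$, and let $x$ be a fixed constant in $J$.
- **For** $n=1,2,4,\dots,N$ *(phases)*
  1. Set $r\leftarrow\sqrt{V(N)/n}$. Take $p$ and $\lambda\mapsto\bar\lambda$ from Proposition 2.
  2. For $n$ rounds, pull $A_t\sim p$, apply (6), and stop according to (5).
  3. Replace $x$ by the estimator of Proposition 2 on these samples, with $u=\log K(N)+5\log(2N)$.
  4. Set $\Omega\leftarrow\{\omega\in\Omega:\Phi_x(\omega)\ge\max_\Omega\Phi_x-2r\}$.

---

By Proposition 1, $\Omega$ stays nonempty, compact and convex. Only finitely many triples $(\Omega,p,x)$ can occur in a given phase, so all choices are measurable.

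### 4.3 Sample complexity

We begin with the limit $\delta\to0$. Let $T^{\rm opt}(\mu)\ge T^\star(\mu)$ be the infimum of $\liminf_{\delta\to0}\mathbb E_\mu[\tau]/L$ over all families of $\delta$-PAC strategies, including those tailored to $\mu$.

**Theorem 1.** *(a) For every $\Lambda$ and $i^\star$ there is a family of $\delta$-PAC strategies, whose sampling rule does not depend on $\delta$, such that whenever $T^{\rm opt}(\mu)<\infty$ we have $\mathbb E_\mu[\tau]<\infty$ and*

$$\mathbb P_\mu\Big[\limsup_{\delta\to0}\frac{\tau}{L}\le T^{\rm opt}(\mu)\Big]=1,\qquad\lim_{\delta\to0}\frac{\mathbb E_\mu[\tau]}{L}=T^{\rm opt}(\mu).$$

*(b) Under Assumption 1, $T^{\rm opt}=T^\star$ on $\Lambda$, for every query.*

*(c) Let $\Lambda$ be a convex symmetric set of continuous functions $\mathcal A\to[-1,1]$ that violates Assumption 1. There is a query with two answers such that, for Gaussian rewards of variance $\sigma^2$, $T^\star(0)<\infty$ and $T^{\rm opt}(0)/T^\star(0)\to\infty$ as $\sigma\to0$.*

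Under the assumptions of [22], $\mathcal A$ is finite and $T^\star(\mu)<\infty$ for all $\mu$. Parts (a) and (b) thus contain the guarantees of their Theorem 1. The strategy in (a) differs from `AES`, since it must work without equicontinuity. It is described with the proof in Appendix B.

Our main result holds at every confidence level.

**Theorem 2.** *Under Assumption 2, `AES` is $\delta$-PAC. There is a constant $C$ such that for every query, every $\mu\in\Lambda$, $\delta\in(0,1)$ and $t\ge2$,*

$$T^\star(\mu)^{-1/2}\ \ge\ \sqrt{L/t}+C\varepsilon(t)\quad\Longrightarrow\quad\mathbb E_\mu[\tau]\le t.\tag{7}$$

*In particular, write $T^\star=T^\star(\mu)$. If $2\le T^\star L<\infty$ and $C\sqrt{T^\star}\,\varepsilon(T^\star L)\le1/2$, then*

$$\mathbb E_\mu[\tau]\le T^\star L\,\big(1+6C\sqrt{T^\star}\,\varepsilon(T^\star L)\big).\tag{8}$$

The proof is in Appendix D. With $\kappa=T^\star(\mu)^{-1/2}$, it goes as follows.

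1. In a phase of radius $r$, the allocation has value at least $\kappa-Cr$, and the estimate has error at most $Cr$.
2. The phase therefore adds at least $n\kappa^2-C\kappa\sqrt{nV}-CV$ to the evidence against every alternative.
3. Blocks in which these estimates fail cost only a constant amount of evidence in expectation.
4. Summing over the phases and comparing with $L$ gives (7).

Both terms in (7) are needed, whatever the structure.

**Theorem 3.** *There are universal constants $c,D_0>0$ with the following property. Let rewards be Gaussian with unit variance, let $\mathcal F$ be as in Assumption 2, and let $\delta\le1/16$. Let $t\ge8L$ be an integer with $D(t)\ge D_0$. Then there is a finite $B\subset\mathcal A$ such that, with arms $B$, instances $\mathcal F|_B$ and the query "is some mean positive?", every $\delta$-PAC strategy has an instance $\mu$ with*

$$T^\star(\mu)^{-1/2}\ \ge\ \sqrt{L/t}+c\sqrt{D(t)/t}\qquad\text{and}\qquad\mathbb E_\mu[\tau]>t.$$

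The proof is in Appendix E. Theorem 2 applies to this problem with the function $\varepsilon$ of the full arm set, so the two statements differ only by the logarithms in (3).

## 5 Examples

### 5.1 Shape constraints, linear, kernel and smooth structures

**Shape constraints.** Consider the continuous monotone, or unimodal, functions $[0,1]\to J$. By Helly's selection theorem and dominated convergence, they satisfy Assumption 1, although they are not equicontinuous. Hence $T^\star$ is attained for every query. In contrast, the unit ball of $C([0,1])$ falls under Theorem 1(c), as the functions $\sin(2\pi ka)$ show.

**Linear bandits.** The Kiefer–Wolfowitz theorem [16] states that any $m$-dimensional space of functions on a finite set $B$ admits $p\in\Sigma(B)$ with $\max_Bf^2\le m\|f\|_p^2$ throughout the space. So $D(t)\le m$ when $\mathcal F$ spans $m$ dimensions. In particular, $D(t)\le K$ with $K$ arms.

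**Kernel bandits.** Let $\mathcal F\ni1$ be the unit ball of a reproducing kernel Hilbert space with continuous feature map $\xi$, and put $G_p=t\int\xi\otimes\xi\,\mathrm dp$. If $p$ maximizes $\log\det(I+G_p)$ on $\Sigma(B)$, the first-order conditions give $t\langle\xi(a),(I+G_p)^{-1}\xi(a)\rangle\le\mathrm{tr}[G_p(I+G_p)^{-1}]$ on $B$. By Cauchy–Schwarz, $D(t)\le2\sup_p\mathrm{tr}[G_p(I+G_p)^{-1}]$, which is twice the effective dimension.

**Hölder bandits.** Let $\mathcal F$ be the unit ball of smoothness $\beta>0$ on $[0,1]^q$. Use $k^q$ cells, with $k=\lceil t^{1/(2\beta+q)}\rceil$. On each cell, $f$ is within $O(k^{-\beta})$ of a polynomial of bounded degree. Averaging the Kiefer–Wolfowitz designs of the occupied cells gives $\max_B|f|=O(k^{q/2}\|f\|_p+k^{-\beta})$.

Conversely, let $B$ be the set of cell centers. Any $p$ gives mass at most $k^{-q}$ to one of them, and $\mathcal F$ contains a bump of height of order $k^{-\beta}$ on that cell. Hence $D(t)\asymp t^{q/(2\beta+q)}$. Since $\log K(t)=O(\log(2t))$, for small $\delta$ the bound (8) reads

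$$\mathbb E_\mu[\tau]\le T^\star L+O\Big(\sqrt{T^\star}\,(T^\star L)^{\frac{\beta+q}{2\beta+q}}\log^2(T^\star L)\Big).$$

By Theorem 3, the exponent cannot be lowered.

### 5.2 A fixed instance in Lipschitz bandits

*Example 1 (cont'd).* For every query and every $\mu$ with $T^\star(\mu)<\infty$, `AES` has excess $O(L^{(q+1)/(q+2)}\log^2L)$ over $T^\star(\mu)L$. For the Lipschitz best arm identification problem of [22] with bounded means, this replaces a remainder exponential in $K$ by one that does not involve $K$. $\square$

The hard instance of Theorem 3 depends on $\delta$. On the full cube, a single instance suffices.

**Theorem 4.** *Let $\mathcal A=[0,1]^q$, let $\Lambda$ be the class $\mathcal F$ of Example 1, and take the rewards and query of Theorem 3. For every family of $\delta$-PAC strategies and every positive function $\chi(L)=o(L^{(q+1)/(q+2)})$, there is $\mu\in\Lambda$ with $T^\star(\mu)\le8$ and*

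$$\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau]-T^\star(\mu)L}{\chi(L)}=\infty.$$

The proof is in Appendix E.

## 6 Conclusion

Attaining the characteristic time does not require finitely many arms. For convex symmetric structures, the universal Glivenko–Cantelli property decides whether it is always attained. The design dimension gives the worst-case speed of convergence, up to logarithms.

Several questions remain. We have not optimized the powers of $\log t$, so for a small fixed number of arms (8) does not improve the dependence on $\delta$ in [4]. The factor $\log K(t)$ has no counterpart in our lower bound, and it can be as large as the dimension in linear models. Finally, we do not know whether one Frank-Wolfe iteration per round can achieve (7).

## References

[1] A. Albert. The sequential design of experiments for infinitely many states of nature. *Ann. Math. Statist.*, 1961.

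[2] R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.

[3] H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 1959.

[4] R. Degenne, W. Koolen, P. Ménard. Non-asymptotic pure exploration by solving games. *NeurIPS*, 2019.

[5] R. Degenne, P. Ménard, X. Shang, M. Valko. Gamification of pure exploration for linear bandits. *ICML*, 2020.

[6] R. Degenne, G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

[7] D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.

[8] M. Dudík et al. Efficient optimal learning for contextual bandits. *UAI*, 2011.

[9] K. Fan. A minimax inequality and applications. In *Inequalities III*, 1972.

[10] D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. *COLT*, 2021.

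[11] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

[12] S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

[13] Y. Jedra, A. Proutiere. Optimal best-arm identification in linear bandits. *NeurIPS*, 2020.

[14] E. Kaufmann, W. Koolen, A. Garivier. Sequential test for the lowest mean: from Thompson to Murphy sampling. *NeurIPS*, 2018.

[15] J. Kiefer, J. Sacks. Asymptotically optimum sequential inference and design. *Ann. Math. Statist.*, 1963.

[16] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

[17] R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.

[18] R. Poiani, M. Bernasconi, A. Celli. Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475, 2025.

[19] H. Robbins, D. Siegmund. The expected sample size of some tests of power one. *Ann. Statist.*, 1974.

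[20] R. van Handel. The universal Glivenko–Cantelli property. *Probab. Theory Related Fields*, 2013.

[21] A. Wagenmaker, D. Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. *COLT*, 2023.

[22] P.-A. Wang, R.-C. Tzeng, A. Proutiere. Fast pure exploration via Frank-Wolfe. *NeurIPS*, 2021.

[23] R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.

[24] Y. Zhu, D. Zhou, R. Jiang, Q. Gu, R. Willett, R. Nowak. Pure exploration in kernel and neural bandits. *NeurIPS*, 2021.

## A Change of Measure

Consider a $\delta$-PAC strategy with $\delta<1/2$ and $\mathbb E_\mu[\tau]<\infty$, and let $\lambda\in\mathrm{Alt}(\mu)$. Apply the chain rule for KL divergence to the first $\min(\tau,n)$ rounds, and data processing to the event $\{\tau\le n,\hat\imath=i^\star(\mu)\}$. Letting $n\to\infty$ gives

$$\mathbb E_\mu\sum_{s\le\tau}d(\mu(A_s),\lambda(A_s))\ge\mathrm{kl}(\delta,1-\delta).\tag{9}$$

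Taking $\omega(\cdot)=\mathbb E_\mu\sum_{s\le\tau}\mathbb 1\{A_s\in\cdot\}/\mathbb E_\mu[\tau]$ yields the lower bound of Section 1. We will also use the standard inequalities $L-1\le\mathrm{kl}(\delta,1-\delta)\le L$ and $\mathrm{kl}(y,z)\ge y\log(1/z)-\log2$.

## B Asymptotic Sample Complexity

### B.1 Proof of Theorem 1(a)

A *test* $c$ consists of a sampling rule for a fixed number $n\ge1$ of rounds, a label $i$, a level $v>0$ and an event $E$. We require $\mathbb P_\lambda[E]\le e^{-v}$ whenever $i^\star(\lambda)\ne i$. A run of the test scores $Y=v\mathbb 1_E-\log2$, so $\mathbb E_\lambda[e^Y]\le1$ for those $\lambda$.

Let $\rho_c(\mu)=\mathbb E_\mu[Y]/n$ be the rate of $c$, and $R(\mu)=\sup_c\rho_c(\mu)$. By Jensen's inequality, a test with positive rate has label $i^\star(\mu)$.

**Step 1. If $T^{\rm opt}(\mu)<\infty$, then $R(\mu)\ge1/T^{\rm opt}(\mu)$.** Take a $\delta$-PAC strategy with $\delta$ small and $\mathbb E_\mu[\tau]<\infty$. Run $m$ independent copies in succession, truncated or padded to $n=\lceil m(\mathbb E_\mu[\tau]+1)\rceil$ rounds. Let $E$ be the event that all copies finish and at least $(1-2\delta)m$ of them return $i^\star(\mu)$.

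Then $\mathbb P_\lambda[E]\le2^m\delta^{(1-2\delta)m}$ on $\mathrm{Alt}(\mu)$, and $\mathbb P_\mu[E]\to1$ as $m\to\infty$. Hence
$$R(\mu)\ge\frac{(1-2\delta)L-\log2}{\mathbb E_\mu[\tau]+1}.$$
Letting $\delta\to0$ proves the claim.

**Step 2. Countably many tests suffice.** By Pinsker's inequality, each $\rho_c$ is continuous on $\Lambda$ for the supremum norm. For this norm $\Lambda$ is a separable metric space. So for each rational $y$, the open cover of $\{R>y\}$ by the sets $\{\rho_c>y\}$ has a countable subcover. We obtain tests $c_1,c_2,\dots$ with $\sup_j\rho_{c_j}=R$ on $\Lambda$. Let $\mathcal C_k$ consist of those among $c_1,\dots,c_k$ with $n\le k$ and $v\le k$.

**Step 3. The strategy.** Stage $k$ is skipped if $\mathcal C_k$ is empty. Otherwise, run each test of $\mathcal C_k$ exactly $k^4$ times and select the one with the best empirical rate. Run the selected test $\lfloor k^7/n\rfloor$ more times. Add the total score of these last runs to $\ell(\lambda)$, for every $\lambda$ whose answer differs from the label of the test. Stop according to (5). By Section 3.2, the strategy is $\delta$-PAC.

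**Step 4. Analysis.** Suppose $R(\mu)>0$, and fix $\rho,\eta>0$ with $\rho+4\eta<R(\mu)$. Call stage $k$ *good* if the selected test has label $i^\star(\mu)$ and the added score is at least $\rho k^7$.

Each variable $Y/n$ lies in an interval of length at most $k$. By Hoeffding's inequality, with probability at least $1-2(k+1)e^{-2\eta^2k^2}$, all empirical rates of the stage, including that of the last runs, are within $\eta$ of their means. For large $k$ this makes the stage good. Hence the index $k_0$ of the last stage that is not good has finite moments of all orders. It does not depend on $\delta$.

Stage $k$ lowers any $\ell(\lambda)$ by at most $k^7$. After stage $k\ge k_0$, every alternative therefore has $\ell(\lambda)\ge\rho k^8/8-(\rho+1)k_0^8$. The first $k$ stages take at most $k^8/8+O(k^7)$ rounds. It follows that

$$\tau\le(1+\eta)L/\rho+C_{\rho,\eta}(1+k_0^8).$$

Let $\rho\uparrow R(\mu)$ and $\eta\downarrow0$. Both upper limits in the theorem are then at most $1/R(\mu)$. Step 1 and the definition of $T^{\rm opt}$ complete the proof. $\square$

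### B.2 Proof of Theorem 1(b)

We may assume $T^\star(\mu)<\infty$. By Step 4, it suffices to prove $R(\mu)\ge1/T^\star(\mu)$.

Fix $x\in\mathbb M$ and $h>0$ with $x\pm h\in\mathbb M$. For any $y\in\mathbb M$, the map $x'\mapsto d(x',y)-d(x',x)$ is affine. It equals $d(x,y)$ at $x$ and is at least $-d(x\pm h,x)$ at $x\pm h$. So for $|x'-x|\le\eta<h$,

$$d(x',y)\ge(1-\eta/h)\,d(x,y)-(\eta/h)\max_\pm d(x\pm h,x).\tag{10}$$

Let $\omega$ be finitely supported, with $F_\mu(\omega)>0$. Pull each arm $a$ of its support $\lceil m\omega(a)\rceil$ times. Let $E$ be the event that every empirical mean is within $\eta$ of $\mu(a)$. Then $\mathbb P_\mu[E]\to1$ as $m\to\infty$. By Chernoff's bound and (10), $\mathbb P_\lambda[E]\le\exp(-m(F_\mu(\omega)-O(\eta)))$ uniformly on $\mathrm{Alt}(\mu)$. Thus $R(\mu)\ge F_\mu(\omega)$, which settles the case of finite $\mathcal A$.

In the other case, $d$ is Lipschitz on $J^2$. The class $\{d(\mu(\cdot),\lambda(\cdot)):\lambda\in\Lambda\}$ is then totally bounded in every $L^2(\omega)$, hence universal Glivenko–Cantelli. So every $\omega\in\Sigma(\mathcal A)$ has empirical measures $\omega_n$ with $F_\mu(\omega_n)\to F_\mu(\omega)$. These are finitely supported. $\square$

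### B.3 Proof of Theorem 1(c)

There are $\omega$, $c>0$ and $f_1,f_2,\ldots\in\Lambda$ with $\|f_j-f_k\|_\omega\ge2c$ for $j\ne k$. Take the query $i^\star(\lambda)=\mathbb 1\{\|\lambda\|_\omega\ge c\}$. The allocation $\omega$ shows that $T^\star(0)\le2\sigma^2/c^2$.

Consider a $\delta$-PAC strategy with $\delta<1/3$ and $\mathbb E_0[\tau]<\infty$. Put $M=\lceil1/\delta\rceil$ and $g_{jk}=(f_j-f_k)/2\in\Lambda$. Let $\bar{\mathbb P}$ be the average of $\mathbb P_{g_{jk}}$ over $j,k\le M$. The event $E=\{\tau<\infty,\hat\imath=0\}$ satisfies $\mathbb P_0[E]\ge1-\delta$ and $\bar{\mathbb P}[E]\le\delta+1/M\le2\delta$.

Since $g_{kj}=-g_{jk}$ and $\cosh\ge1$, the likelihood ratio of $\bar{\mathbb P}$ to $\mathbb P_0$ after $t$ rounds is at least

$$\frac1{M^2}\sum_{j,k}\exp\Big(-\frac1{2\sigma^2}\sum_{s\le t}g_{jk}(A_s)^2\Big).$$

Cut $[-1,1]$ into $m=\lceil1/\sigma\rceil$ intervals of length at most $2\sigma$. Classify the indices $j$ by the intervals containing $f_j(A_1),\dots,f_j(A_t)$. There are at most $m^t$ classes. By Cauchy–Schwarz, at least a fraction $m^{-t}$ of the pairs $(j,k)$ share a class, and these pairs have $|g_{jk}(A_s)|\le\sigma$ for all $s\le t$. So on every trajectory the ratio is at least $e^{-vt}$, where $v=\log m+1/2$.

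Jensen's inequality now gives
$$2\delta\ge\mathbb E_0[\mathbb 1_Ee^{-v\tau}]\ge(1-\delta)\exp\big(-v\,\mathbb E_0[\tau]/(1-\delta)\big).$$
Hence $T^{\rm opt}(0)\ge1/v$, and $T^{\rm opt}(0)/T^\star(0)\ge c^2/(2\sigma^2v)\to\infty$ as $\sigma\to0$. $\square$

## C Design and Estimation

### C.1 The reward family and proof of Proposition 1

Write $\phi_x(z)=e^{\theta_xz-\psi(\theta_x)}$, and let $\mathbb E_z$ denote expectation for $X\sim\phi_z$. We use three facts about $x,y,z\in J$.

**(F1)** *$\sqrt d$ is Lipschitz on $J^2$, and $(x-y)^2/C\le d(x,y)\le C(x-y)^2$.* Indeed, by Taylor's formula, $d(x,y)/(x-y)^2$ extends to a smooth positive function.

**(F2)** *$\mathbb E_z[\phi_x(X)/\phi_y(X)]\le1+C_1|x-y||z-y|$.* The left side equals $\exp(\psi(\theta_x-\theta_y+\theta_z)-\psi(\theta_x)+\psi(\theta_y)-\psi(\theta_z))$. This function is smooth, and equals 1 when $x=y$ or $z=y$. We take for $C_1$ a bound on its mixed derivative in $x$ and $z$.

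**(F3)** *$|\log(\phi_x(X)/\phi_y(X))|\le C|x-y|(1+|X|)$, and $\sup_{z\in J}\mathbb E_z[e^{v|X|}]<\infty$ for every $v$.* The second claim holds because $\psi$ is finite on $\mathbb R$.

*Proof of Proposition 1.* The function $\Phi_x^2$ is an infimum of linear functions with uniformly bounded coefficients, so it is concave and Lipschitz. Every pair in (4) contains an element of $\mathrm{Alt}(\mu)$, which gives $\Phi_\mu^2\ge F_\mu$. Choosing $\lambda'=\mu$ gives equality. The last claim follows from (F1) and Minkowski's inequality. $\square$

### C.2 Proof of Proposition 2

For $p\in\Sigma(B)$ and $a\in B$, define the width

$$w_p(a)=\sup\{f(a):f\in\mathcal F,\ n\|f\|_p^2\le1\}=\sup_{f\in\mathcal F}\frac{f(a)}{\max\{1,\sqrt n\|f\|_p\}}.$$

It lies in $[n^{-1/2},b]$. The second expression shows that it is lower semicontinuous in $p$, and unchanged when $\mathcal F|_B$ is replaced by its closure.

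**Lemma 1.** *For every $p\in\Sigma(B)$, $n\|w_p\|_p^2\le S$.*

*Proof.* Fix $h>0$ and suppose that $E=\{w_p>h\}$ has mass $\alpha=p(E)>0$. For each $a\in E$, choose $f_a\in\mathcal F$ with $f_a(a)>h$ and $n\|f_a\|_p^2\le1$. Let $p_E=p(\cdot\mid E)$ and $v(a')=\sum_ap_E(a)f_a(a')^2$. Then $\int v\,\mathrm dp_E\le1/(n\alpha)$. By Markov's inequality, the set $B'=\{a'\in E:v(a')\le2/(n\alpha)\}$ has $p_E(B')\ge1/2$. Hence $\pi=p_E(\cdot\mid B')$ satisfies

$$\sum_a\pi(a)f_a(a')^2\le\frac4{n\alpha}\qquad\text{for all }a'\in B'.$$

Averaging over any $p'\in\Sigma(B')$, we find $a\in B'$ with $\|f_a\|_{p'}^2\le4/(n\alpha)$. The function $f=\sqrt\alpha f_a/2\in\mathcal F$ then has $n\|f\|_{p'}^2\le1$ and $f(a)^2\ge\alpha h^2/4$. Using $B'$ in (2) gives $D(n)\ge n\alpha h^2/4$.

We have shown that $p(nw_p^2>y)\le4D(n)/y$ for all $y>0$. Integrating over $y\in(0,nb^2]$ gives $n\|w_p\|_p^2\le1+4D(n)\log(nb^2)\le S$. $\square$

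**Lemma 2.** *For every $p\in\Sigma(B)$ and $a\in B$ there is $k_a\in\mathbb R^B$ with*

$$\sup_{f\in\mathcal F}|f(a)-\langle k_a,f\rangle_p|+n^{-1/2}\|k_a\|_p\le2w_p(a).$$

*Proof.* The expression $f(a)-\langle k,f\rangle_p+n^{-1/2}\|k\|_p$ is convex in $k$. It is affine in $f$, which we let range over the compact convex closure of $\mathcal F|_B$. Its infimum over $k$ is $f(a)$ if $n\|f\|_p^2\le1$, and $-\infty$ otherwise. By the minimax theorem, $\inf_k\sup_f$ equals $w_p(a)>0$. Symmetry of $\mathcal F$ supplies the absolute value. $\square$

**Choice of $p$.** Ky Fan's inequality [9] concerns a real function $H$ on $\Omega\times\Omega$, lower semicontinuous in its first argument and concave in its second. It provides $p\in\Omega$ with $\sup_\omega H(p,\omega)\le\sup_\omega H(\omega,\omega)$. With $H(p,\omega)=\|w_p\|_\omega^2$ and Lemma 1, we get

$$\sup_{\omega\in\Omega}\|w_p\|_\omega^2\le S/n.\tag{11}$$

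**Part (a).** The variables $k_a(A_s)X_s$ are i.i.d. By Lemma 2, their mean is within $2w_p(a)$ of $\mu(a)$, and their variance is at most $C\|k_a\|_p^2\le Cnw_p(a)^2$.

If $n\ge m:=\lceil8u\rceil$, form $m$ groups of size $\lfloor n/m\rfloor$ and take a median of the group averages. By Chebyshev's inequality, each average is within $C\sqrt u\,w_p(a)$ of $\mu(a)$ with probability at least $3/4$. By Hoeffding's inequality, so is the median, with probability at least $1-e^{-u}$. If $n<m$, any point of $J$ has this accuracy, because $w_p(a)\ge n^{-1/2}$.

Obtain $x(a)$ by projecting onto $J$ and rounding to a finite grid of mesh at most $n^{-1/2}$. This changes only the constant. A union bound over $B$ and (11) prove (a).

**Part (b).** Define an operator on $L^2(p)$ by $(Tf)(a)=\langle k_a,f\rangle_p$. By Lemmas 1 and 2, its squared Hilbert–Schmidt norm is $\sum_ap(a)\|k_a\|_p^2\le4S$, and $\|f-Tf\|_p\le2\sqrt{S/n}$ on $\mathcal F$.

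At most $16S$ singular values of $T$ exceed $1/2$. So $T=T_1+T_2$, with $\operatorname{rank}T_1\le16S$ and $\|T_2\|\le1/2$. The identity

$$f=(I-T_2)^{-1}T_1f+(I-T_2)^{-1}(f-Tf)$$

shows that every $f\in\mathcal F$ is within $4\sqrt{S/n}$ of a fixed subspace of dimension at most $16S$.

Cover the ball of radius $b$ in this subspace by at most $(1+2b\sqrt n)^{16S}$ balls of radius $n^{-1/2}$. Group the elements of $\Lambda$ according to a ball containing their orthogonal projection. Each group has diameter at most $8\sqrt{S/n}+2n^{-1/2}\le10\sqrt{S/n}$. Choose one representative in each group. $\square$

## D Non-asymptotic Sample Complexity

We prove Theorem 2. Consider phase $n$ of block $N$, and write $V=V(N)$. By Propositions 1 and 2 and the monotonicity of $D$, we can fix $C_0$ so large that the following hold.

- $V\ge5\log(2N)$, there are at most $e^V$ representatives, and $\|\lambda-\bar\lambda\|_p\le r$ on $\Lambda$.
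- Given the past, with probability at least $1-(2N)^{-5}$, the estimate $x^+$ produced by the phase satisfies

$$\|x^+-\mu\|_\omega\le r\quad\text{and}\quad|\Phi_{x^+}(\omega)-\Phi_\mu(\omega)|\le r\qquad\text{for all }\omega\in\Omega.\tag{12}$$

### D.1 Correctness

Under $\mathbb P_\lambda$ and given the past, average (F2) over $A_t\sim p$ and apply Cauchy–Schwarz. The likelihood ratio in (6) has mean at most $1+C_1\|x-\bar\lambda\|_p\|\lambda-\bar\lambda\|_p$. Since $\|\lambda-\bar\lambda\|_p\le\min\{r,2b\}$, the process $e^{\ell_t(\lambda)}$ is a supermartingale. So `AES` is $\delta$-PAC.

### D.2 Expected stopping time

Let the sampling rule run forever under $\mu$. Put $\kappa=T^\star(\mu)^{-1/2}$, and note that $\kappa\le C$.

**Step 1. Quality of the allocation.** Suppose that (12) held in the earlier phases of the current block. We claim that

$$\|x-\mu\|_p\le Cr\qquad\text{and}\qquad\Phi_\mu(p)\ge\kappa-Cr.\tag{13}$$

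For $n=1$ this is immediate, since $r\ge1$. For $n>1$, the allocation $p$ belongs to the previous set $\Omega$, and the previous radius was $\sqrt2r$. This gives the first inequality.

For the second, let $\omega^\circ$ maximize $\Phi_\mu$ on $\Sigma(B)$. Send each arm $a$ to the first $a'\in B$ with $\sup_{f\in\mathcal F}|f(a)-f(a')|\le N^{-1/2}$. By (F1), this changes $\sqrt{F_\mu(\omega)}$ by at most $CN^{-1/2}$, for any $\omega\in\Sigma(\mathcal A)$. Hence $\Phi_\mu(\omega^\circ)\ge\kappa-CN^{-1/2}\ge\kappa-Cr$.

Under (12), an elimination step of radius $r'$ retains $\omega^\circ$, and every allocation it retains has $\Phi_\mu(\omega)\ge\Phi_\mu(\omega^\circ)-4r'$. This proves (13).

**Step 2. Evidence gathered in a phase.** Condition on the past and fix a representative $y$. Let $W_1,\dots,W_n$ be the log-likelihood ratios in (6) for $\bar\lambda=y$. They are i.i.d. For $\eta\in(0,1]$, (F3) gives

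$$\mathbb E[e^{-\eta W_1}]\le1-\eta\mathbb E[W_1]+\eta^2\mathbb E[W_1^2e^{|W_1|}]\le\exp\big(-\eta\mathbb E[W_1]+C\eta^2\|x-y\|_p^2\big).$$

Apply Ville's inequality and a union bound over the representatives. With probability at least $1-e^{-V}$, for all $y$ and all $k\le n$,

$$\sum_{s\le k}W_s\ge k\big(\mathbb E[W_1]-C\eta\|x-y\|_p^2\big)-2V/\eta.\tag{14}$$

Assume (13) and (14), and put $H^2=\int d(\mu,y)\,\mathrm dp$. By (F1),
$$\mathbb E[W_1]=H^2-\int d(\mu,x)\,\mathrm dp\ge H^2-Cr^2,\qquad\|x-y\|_p\le C(H+r).$$
So over the first $k$ rounds of the phase, $\ell(\lambda)$ increases by at least

$$k\big(H^2-C\eta H^2-CrH-Cr^2\big)-2V/\eta$$

whenever $\bar\lambda=y$. Here $C$ does not depend on $\eta$.

Set $\gamma=r/(r+\kappa)$, and take $\eta$ to be a small constant multiple of $\gamma$, so that $C\eta\le\gamma/2$. Use $CrH\le\gamma H^2/2+C^2r^2/(2\gamma)$ and $kr^2\le V$. The increase is then at least $k(1-\gamma)H^2-CV/\gamma$.

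Now let $\lambda\in\mathrm{Alt}(\mu)$. By (F1) and (13), $H\ge\Phi_\mu(p)-C\|\lambda-\bar\lambda\|_p\ge\kappa-Cr$. Since $\gamma\kappa\le r$, it follows that $(1-\gamma)H^2\ge\kappa^2-C\kappa r$. Also $V/\gamma=V+\kappa\sqrt{nV}$ and $kr\le\sqrt{nV}$. Hence the increase is at least

$$k\kappa^2-C\kappa\sqrt{nV}-CV.\tag{15}$$

**Step 3. Summing over blocks.** Call block $N$ *bad* if (12) or (14) fails in one of its phases. This has probability at most $2\log_2(2N)(2N)^{-5}\le N^{-4}$. By (F3), every increment (6) is at least $\kappa^2-C(1+|X_t|)$. Let $Z$ be the sum of $C(1+|X_t|)$ over all rounds of all bad blocks. Block $N$ has $2N-1$ rounds, so Cauchy–Schwarz gives

$$\mathbb E_\mu[Z]\le C\sum_{N=1,2,4,\dots}N\cdot N^{-2}\le C.$$

Every block begun by time $s$ has $N\le s$. These blocks contain at most $C\log^2(2s)$ phases, and the sum of $\sqrt n$ over those phases is at most $C\sqrt s$. Summing (15), we get for all integers $s\ge1$ and all $\lambda\in\mathrm{Alt}(\mu)$,

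$$\ell_s(\lambda)\ge s\kappa^2-C\kappa\sqrt{sV(s)}-CV(s)\log^2(2s)-Z\ge s\big(\kappa^2-C_2\kappa\,\varepsilon(s)-C_2\,\varepsilon(s)^2\big)-Z.\tag{16}$$

**Step 4. Conclusion.** Assume the hypothesis of (7) with the constant $4C_2+\sqrt M$, where $M\ge1$ is chosen below. Write $\varepsilon=\varepsilon(t)$, so that $t^{-1/2}\le\varepsilon\le\kappa$. The numerator in (3) is nondecreasing, so $\varepsilon(s)\le\sqrt2\,\varepsilon$ for $s\ge t/2$. For such $s$, the last bracket in (16) is at least

$$\kappa^2-4C_2\kappa\varepsilon\ge(\kappa-4C_2\varepsilon)^2\ge(L+M)/t.$$

The algorithm has stopped once all alternatives have evidence at least $L$. Therefore
$$\tau\le\max\Big\{\frac t2,\ \frac{t(L+Z)}{L+M}\Big\}+1.$$
Using $1\le\kappa^2t/(L+M)$, we obtain

$$\mathbb E_\mu[\tau]\le t\Big(\max\Big\{\frac12,\frac L{L+M}\Big\}+\frac{\mathbb E_\mu[Z]+\kappa^2}{L+M}\Big).$$

This is at most $t$ if $M\ge2(\mathbb E_\mu[Z]+\kappa^2)$, and a constant $M$ suffices for that. This proves (7).

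For (8), put $y=C\sqrt{T^\star}\,\varepsilon(T^\star L)\le1/2$. Since $\varepsilon$ is nonincreasing, (7) applies with $t=T^\star L/(1-y)^2\le T^\star L(1+6y)$. $\square$

## E Lower Bounds on the Remainder

In this appendix, rewards are Gaussian with unit variance, $\delta\le1/16$, and the query asks whether some mean is positive. The instance $0$ has answer "no". If $\max\mu>0$, sampling a best arm shows that $T^\star(\mu)^{-1}\ge(\max\mu)^2/2$. When $\mu\ge0$, the alternative $0$ shows that equality holds.

**Lemma 3.** *Let $\mu_0$ be a continuous function. Let $g$ be a random function, with finitely many possible values, such that $\mu_0+g$ belongs to $\Lambda$ and has answer "yes". Suppose that $h>0$ and an integer $n$ satisfy*

$$n\|\mu_0\|_\infty^2\le L/2,\qquad n\sup_a\mathbb E[g(a)^2]\le1/64,\qquad nh^2\ge1.$$

*If a $\delta$-PAC strategy is run on $\mu_0+g$, the expected number of rounds $s\le\tau$ with $|g(A_s)|\le h/2$ is at least $n/8$.*

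*Proof.* Continue sampling arbitrarily after $\tau$. Let $P$ be the joint law of $g$ and the first $n$ rounds. Let $Q$ be the same law when rewards have mean $\mu_0$. Under $Q$ the arms are independent of $g$, so $\mathrm{KL}(Q,P)\le1/128$. By Pinsker's inequality, the total variation distance is at most $1/16$.

Comparing $\mu_0$ with the instance $0$ gives $L\,Q[\tau\le n,\hat\imath=\text{yes}]-\log2\le n\|\mu_0\|_\infty^2/2\le L/4$. So this event has $Q$-probability at most $1/2$.

Under $Q$, the number of $s\le n$ with $|g(A_s)|>h/2$ has mean at most $1/(16h^2)\le n/16$. It exceeds $n/2$ with probability at most $1/8$. Finally, $P[\tau\le n,\hat\imath=\text{no}]\le1/16$.

Hence, with $P$-probability at least $1-\frac12-\frac18-\frac1{16}-\frac1{16}=\frac14$, we have $\tau>n$ and at least $n/2$ of the first $n$ rounds satisfy $|g(A_s)|\le h/2$. $\square$

### E.1 Proof of Theorem 3

Choose a finite $B$ for which the infimum in (2) exceeds $D(t)/2$. Put $h=\frac1{64}\sqrt{D(t)/(2t)}$, and take $D_0$ large enough that $th^2\ge5$. Let

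$$\mathcal G=\big\{g\in\tfrac1{64}\mathcal F|_B:\ \max g=\max|g|=h\big\}.$$

By scaling and symmetry, every $p\in\Sigma(B)$ admits $g\in\mathcal G$ with $\|g\|_p^2\le1/(4096t)$. The convex hull of $\{g^2:g\in\mathcal G\}$ must then meet the open convex set $\{v\in\mathbb R^B:\max v<1/(2048t)\}$. Otherwise, a separating hyperplane would give a $p$ with $\|g\|_p^2\ge1/(2048t)$ on all of $\mathcal G$. So there is a finitely supported random $g\in\mathcal G$ with $\max_a\mathbb E[g(a)^2]\le1/(2048t)$.

Let $z=\sqrt{2\,\mathrm{kl}(\delta,1-\delta)/t}\le1/2$. Let $\mu_0$ be the constant $m=\max\{0,z-\frac{119}{120}h\}$. Since $m+\frac1{64}\le1$, we have $m+g\in\mathcal F|_B$. For $D_0$ large and $c$ small,

$$T^\star(m+g)^{-1/2}\ge\frac{m+h}{\sqrt2}\ge\frac{\sqrt L-1}{\sqrt t}+\frac h{120\sqrt2}\ge\sqrt{\frac Lt}+c\sqrt{\frac{D(t)}t}.$$

Suppose that $\mathbb E_{m+g}[\tau]\le t$ for every value of $g$. If $m=0$, Lemma 3 with $n=9t$ gives $\mathbb E[\tau]\ge9t/8$, a contradiction.

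If $m>0$, apply Lemma 3 with $n=\lfloor t/4\rfloor\ge t/5$. Averaging over $g$,

$$\mathbb E\sum_{s\le\tau}g(A_s)^2\le h^2t-\frac34h^2\cdot\frac t{40}=h^2t\Big(1-\frac3{160}\Big).$$

On the other hand, (9) with $\lambda=0$ gives $z^2t\le\mathbb E\sum_{s\le\tau}(m+g(A_s))^2$. By Minkowski's inequality,

$$z\le m+h\sqrt{1-\tfrac3{160}}\le z+h\big(\tfrac1{120}-\tfrac3{320}\big)<z,$$

again a contradiction. $\square$

### E.2 Proof of Theorem 4

The set $U=\{\mu\in\Lambda:\frac12\le\mu\le1\}$ is complete for the supremum norm. On it, $T^\star(\mu)=2/(\max\mu)^2\in[2,8]$ is continuous. For integers $k\ge16$, let

$$U_k=\{\mu\in U:\ \mathbb E_\mu[\tau]\le T^\star(\mu)L+k\chi(L)\text{ for all }\delta\le1/k\}.$$

For each $\delta$, $\mathbb E_\mu[\tau]=\sup_n\mathbb E_\mu[\min(\tau,n)]$ is lower semicontinuous in $\mu$. So $U_k$ is closed. Any $\mu\in U\setminus\bigcup_kU_k$ satisfies the theorem. By Baire's theorem, it is enough to show that each $U_k$ has empty interior in $U$.

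Any $\mu\in U$ can be approximated by some $\mu_0\in U$ whose maximum $m$ is less than 1 and is attained on a whole cube. To see this, move $\mu$ slightly toward the constant $3/4$, then truncate it just below its maximum.

For small $h$, that cube contains at least $c'h^{-q}$ disjoint balls of radius $h$, where $c'>0$ depends on the cube. Let $g(a)=(h-\|a-a_0\|_\infty)_+$, where $a_0$ is a uniformly chosen center. Then $\mu_0+g\in U$, and $\mathbb E[g(a)^2]\le h^{q+2}/c'$ for every $a$.

Take $n=\lfloor L/2\rfloor$ and $h=(c'/(64n))^{1/(q+2)}$. Lemma 3 applies for small $\delta$. In every round, $(\mu_0+g)(A_s)^2/2\le(m+h)^2/2$. When $g(A_s)\le h/2$, the left side is smaller than the right by at least $h/4$. If the expected stopping times are all finite, (9) therefore gives

$$L-1\le\frac{(m+h)^2}2\,\mathbb E[\tau]-\frac{nh}{32}.$$

In all cases, some value of $g$ satisfies $\mathbb E_{\mu_0+g}[\tau]\ge T^\star(\mu_0+g)\,(L-1+nh/32)$. Since $nh\asymp L^{(q+1)/(q+2)}$, this instance lies outside $U_k$ for small $\delta$. It is within $h\to0$ of $\mu_0$, so $U_k$ has empty interior. $\square$
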